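# A Short Proof of Existence for the Bubble Riding Mean Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangpi and Wang proved that their mean field game of optimal bubble riding has an equilibrium, and that the equilibrium strategy splits into a pre-burst and a post-burst part adapted to market information. We give a short, self-contained proof. The assumptions are implied by theirs: trading rates lie in a compact interval, the price impact is bounded and Borel, the initial inventory has four moments, and the entry time has an atom at zero and no other atom. The exogenous burst time is independent of the other data and may have any law. We apply Schauder's theorem in $L^2$ to the part of the player's cost that is generated by the population. No tightness argument, Young measure or backward equation with jumps is needed, and varying entry times are treated at the same time as fixed ones. The argument also gives their general existence theorem, for a bounded drift-to-volatility ratio, a separated running cost and a uniquely minimized Hamiltonian. In that generality, splitting the strategy at the actual burst time requires a compatibility condition on the terminal cost. The condition holds in the bubble model, and an example shows that it cannot be dropped.

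## 1. Introduction

A trader who recognizes a bubble may still hold the asset, hoping to sell shortly before the others do. Abreu and Brunnermeier [1] showed that this can be rational when traders become aware of the bubble at different times. Tangpi and Wang [17] turned the idea into a mean field game (MFG) of optimal liquidation. Players enter at random times and move the price by trading. The bubble bursts when their average inventory reaches a threshold, or earlier if an external shock arrives. The main theorem of [17] gives an equilibrium and decomposes its strategy at the burst.

The proof in [17] follows the weak formulation of Carmona and Lacker [3], where the unknowns are the laws of the state and of the control. It shows that a set of laws on path space is convex and tight, and it embeds the control laws in a space of Young measures. Best responses come from existence, comparison and stability theorems for backward stochastic differential equations (BSDEs) with a jump, adapted from Kharroubi and Lim [13]. All this is done first for a fixed entry time. Varying entry times then require a measurable patching of the solutions and a second compactness argument on discontinuous paths.

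We know of no other proof of that theorem. The sequel [18] treats price-dependent entry by discretization. Recent existence results in the weak formulation, by Horst and Sato [10] and by Fontana [7], also look for fixed points in spaces of measures. Possamaï and Tangpi [16] use McKean–Vlasov BSDEs instead, under smallness or regularity conditions.

Our proof starts from a feature of the game in [17]. The population affects a player only by adding a random variable $\xi$ to her cost, and $\xi$ does not involve her control. We take $\xi\in L^2$ as the unknown and use three facts.

1. The best response to $\xi$ comes from a contraction, built from the adjoint of the Itô integral.
2. The costs $\xi$ that a population can generate form a relatively compact subset of $L^2$. However irregular the flow of control laws may be, it enters $\xi$ only through a time integral.
3. The contraction preserves the processes that depend on the external shock only through the actual burst time. This gives the decomposition.

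Section 4 contains the whole argument. Two points in the statements of [17] need additional care. First, its main theorem allows a Borel price impact, while its general theorem requires costs that are continuous in the control law. We cover discontinuous impacts with one further estimate, Proposition 5.1, which is not needed otherwise. Second, the decomposition in the general theorems of [17] uses an unstated condition on the terminal cost, and is false without it (Remark 3.3). The bubble model satisfies the condition. All references to [17] are to its arXiv version of February 2024.

Several ingredients are known. Treating heterogeneity as time-zero information is suggested in [3, Remark 3.10]. Verification through the Hamiltonian is classical [9]. Our contraction is a form of the theory of BSDEs in general filtrations [6, 14, 15], and Cheridito and Nam [4] reformulate BSDEs as fixed point problems for random variables. Iterating on the effect of the population, rather than on its law, goes back to linear-quadratic games [11]. The compactness in item 2 is a standard property of Bochner integrable functions [5], and the description of processes in a progressively enlarged filtration is classical [12]. Appendix A.1 uses the convex maximum principle in feedback form, as in [2]. What we add is the choice of unknown and the resulting proof. We prove the versions of these ingredients that we need, and quote only standard analysis, Itô calculus and Schauder's theorem.

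Section 2 states the model and the main theorem. Section 3 states a general theorem, which is proved in Section 4. Section 5 returns to the model. The appendix proves Proposition 5.1, gives the counterexample, and recovers the Brownian BSDEs of [17].

## 2. The Bubble Riding Model and the Main Result

### 2.1. Probabilistic Setup

Fix $0<\eta\le T$ and work on $\Omega_0\times[0,\eta]$ with $\mathbb P=\mathbb P_0\otimes\nu$. The entry time $\mathcal T$ is the second coordinate, and $F$ is its distribution function. The first factor carries a Brownian motion $W$, an initial inventory $\iota$ and an exogenous burst time $\tau\ge0$, all independent. Let $\mathbb F$ and $\mathbb G$ be the completions of
$$
\mathcal F_t=\sigma(\iota,\mathcal T,W_u:u\le t),\qquad \mathcal G_t=\mathcal F_t\vee\sigma(\mathbf 1_{\{\tau\le u\}}:u\le t).
$$
By independence, $W$ is a Brownian motion for $\mathbb F$, for $\mathbb G$ and for $(\mathcal F_t\vee\sigma(\tau))_t$. We write $L^2$ for $L^2(\mathcal F_T\vee\sigma(\tau),\mathbb P)$.

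As in [17], *progressive* means measurable for the product of the progressive $\sigma$-field on $[0,T]\times\Omega_0$ with $\mathcal B([0,\eta])$. For $\mathbb F$ we denote this product by $\mathscr P(\mathbb F)$. Processes that agree $dt\otimes\mathbb P$-a.e. are identified, so every measurable adapted process has a progressive version.

Let $A$ be a compact interval containing $0$. A control is *admissible* if it is $\mathbb G$-progressive, takes values in $A$, and vanishes for $t<\mathcal T$.

### 2.2. The Mean Field Game

Fix constants $\sigma,\kappa,\phi,c>0$. The inventory and the measure induced by an admissible control $\alpha$ are
$$
X_t=\big(\iota+\sigma(W_t-W_{\mathcal T})\big)\mathbf 1_{\{t\ge\mathcal T\}},\qquad d\mathbb P^\alpha=L^\alpha_T\,d\mathbb P,\qquad L^\alpha=\mathcal E\Big(\int_0^\cdot\sigma^{-1}\alpha_t\,dW_t\Big).
$$
We write $\mathbb E^\alpha$ for expectation under $\mathbb P^\alpha$. The population is described by a Borel flow $\theta:[0,T]\to\mathcal P(A)$ of control laws and a law $\mu$ of inventory paths, with marginals $\mu_t$. The price impact, the average inventory and the endogenous burst time are
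$$
\langle\rho,\theta_t\rangle=\frac1{F(t)}\int\rho\,d\theta_t,\qquad
\bar\mu_t=\frac1{F(t)}\int x\,\mu_t(dx),\qquad
\bar\tau(\mu)=\inf\Big\{t>0:\inf_{u\le t}\bar\mu_u\le\zeta_t\Big\}\wedge T .
$$
The actual burst time is $\tau^*=\tau\wedge\bar\tau(\mu)$. Write $b_t=b(t,F(t))$ for the bubble trend, $\gamma_t=\int_0^tb_u\,du$ for the bubble component, and $\beta_t$ for the fraction lost in a burst at time $t$. The player minimizes
$$
J^{\theta,\mu}(\alpha)=\mathbb E^\alpha\Big[cX_T^2+\beta_{\tau^*}\gamma_{\tau^*}X_{\tau^*}+\int_{\mathcal T}^T\Big(\kappa\alpha_t^2+\phi X_t^2-X_t\langle\rho,\theta_t\rangle-X_tb_t\mathbf 1_{\{t<\tau^*\}}\Big)dt\Big].
$$

**Definition 2.1.** A triple $(\hat\alpha,\theta,\mu)$ is an *equilibrium* if the following hold.

1. The control $\hat\alpha$ minimizes $J^{\theta,\mu}$ among admissible controls. For $\nu$-a.e. $t^*$, its section at $\mathcal T=t^*$ is also optimal for a player who enters at time $t^*$.
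2. We have $\mu=\mathbb P^{\hat\alpha}\circ X^{-1}$, and $\theta_t=\mathbb P^{\hat\alpha}\circ\hat\alpha_t^{-1}$ for a.e. $t$.

This includes both notions of equilibrium in [17], namely that of its Section 2.2 and that of its Definition 5.2.

**Assumption (M).**

- (M1) The function $\rho:A\to\mathbb R$ is bounded and Borel, $\beta$ is continuous, $t\mapsto b_t$ is integrable, and $\zeta$ is strictly increasing.
- (M2) $\mathbb E[\iota^4]<\infty$.
- (M3) $F(0)>0$, and $F$ is continuous on $[0,\eta]$.

**Theorem 2.2.** *Under Assumption (M), the bubble riding game has an equilibrium $(\hat\alpha,\theta,\mu)$ such that*
$$
\hat\alpha_t=\hat\alpha^+_t\mathbf 1_{\{t\le\tau^*\}}+\hat\alpha^-_t(\tau^*)\mathbf 1_{\{t>\tau^*\}}\qquad dt\otimes\mathbb P\text{-a.e.},\tag{2.1}
$$
*where $\hat\alpha^+$ is $\mathscr P(\mathbb F)$-measurable and $\hat\alpha^-$ is $\mathscr P(\mathbb F)\otimes\mathcal B([0,T])$-measurable.*

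This contains the main theorem of [17, Section 2.2]. That theorem also assumes that $\iota$ has all moments, that $\mathbb P(\tau>T)>0$, and that $\tau$ has a bounded intensity.

## 3. General Framework

We keep the setup of Section 2.1. Now $X$ is any $\mathbb F$-progressive càdlàg process that vanishes before $\mathcal T$, and $\bar\tau$ is a map from laws of paths to $[0,T]$. Let
$$
L^\alpha=\mathcal E\Big(\int_0^\cdot\lambda(t,X,\alpha_t)\,dW_t\Big),\qquad d\mathbb P^\alpha=L^\alpha_T\,d\mathbb P .
$$
In [17], $X$ solves $dX_t=\sigma(t,X)\,dW_t$ after entry, and $\lambda$ is the drift divided by the volatility.

For a Borel flow $\theta$ and $s\in[0,T]$, define the *population cost*
$$
\Xi(\theta,s)=g(X,s,\tau)+\int_{\mathcal T}^T\Big(f_b(t,X,\theta_t)+f_c(t,X,\theta_t)\mathbf 1_{\{t<\tau\wedge s\}}\Big)dt .
$$
For $\xi\in L^2$, put
$$
J_\xi(\alpha)=\mathbb E^\alpha\Big[\xi+\int_{\mathcal T}^Tf_a(t,X,\alpha_t)\,dt\Big].
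$$
The objective of the game is $J^{\theta,\mu}=J_\xi$ with $\xi=\Xi(\theta,\bar\tau(\mu))$. Equilibria are as in Definition 2.1, and $\tau^*=\tau\wedge\bar\tau(\mu)$. The space $\mathcal P(A)$ carries the weak topology, in which it is compact and metrizable.

**Assumption (H).**

- (H1) The processes $\lambda(t,X,a)$, $f_a(t,X,a)$, $f_b(t,X,q)$ and $f_c(t,X,q)$ are $\mathbb F$-progressive, and continuous in $a\in A$ or $q\in\mathcal P(A)$. Moreover $|\lambda|\le K$ for some $K>0$, and
$$
\int_0^T\sup_{a,q}\big(|f_a(t,X,a)|+|f_b(t,X,q)|+|f_c(t,X,q)|\big)\,dt\in L^2 .
$$
- (H2) For each $(t,x,z)$, the map $a\mapsto f_a(t,x,a)+\lambda(t,x,a)z$ has exactly one minimizer in $A$.
- (H3) The function $g$ is Borel, and $s\mapsto g(X,s,\tau)$ is continuous from $[0,T]$ to $L^2$.
- (H4) If $L_T^{\alpha^n}\to L_T^\alpha$ in $L^2$, then $\bar\tau(\mathbb P^{\alpha^n}\circ X^{-1})\to\bar\tau(\mathbb P^\alpha\circ X^{-1})$.

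**Theorem 3.1.** *Under Assumption (H), an equilibrium exists, and its control satisfies (2.1) with $\tau$ in place of $\tau^*$. If $g(x,s,r)$ depends on $r$ only through $r\wedge s$, then the control also satisfies (2.1) itself.*

**Remark 3.2.** The hypotheses of [17, Theorems 3.2 and 5.3] imply (H). There $\|X\|_\infty$ has all moments, $\lambda$ is bounded, and the costs have polynomial growth and the required continuity. This gives (H1), and (H3) by dominated convergence. Condition (H2) is their (C3). Finally, their $\bar\tau$ is continuous for the Wasserstein distance $\mathcal W$, in a path metric for which $d(X,0)\le\|X\|_\infty+\eta$. Kantorovich duality gives
$$
\mathcal W\big(\mathbb P^\alpha\circ X^{-1},\mathbb P^{\alpha'}\circ X^{-1}\big)\le\mathbb E\big[|L^\alpha_T-L^{\alpha'}_T|\,(\|X\|_\infty+\eta)\big],
$$
and (H4) follows. Their assumptions (BT1) on the law of $\tau$ and (ET) on continuity in the path are not needed. Fixed entry is the case $\nu=\delta_0$.

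**Remark 3.3.** The terminal cost in [17] has the form $g^0(x,s)\mathbf 1_{\{\tau>T\}}+g^1(x,s\wedge\tau)\mathbf 1_{\{\tau\le T\}}$. The last condition of Theorem 3.1 holds when $g^0=g^1$. The proof of the decomposition in [17, Appendix A] uses this equality, although it is not among the hypotheses. Without it, (2.1) can fail; see Appendix A.2.

## 4. Existence Result: Proof of Theorem 3.1

Let $\mathcal H$ be the Hilbert space of $\mathbb G$-progressive processes in $L^2(dt\otimes\mathbb P)$. The Itô integral $I(U)=\int_0^TU_t\,dW_t$ is an isometry from $\mathcal H$ into $L^2$. Its adjoint $R:L^2\to\mathcal H$ has norm at most one and is characterized by
$$
\mathbb E[\chi\,I(U)]=\mathbb E\int_0^T(R\chi)_tU_t\,dt,\qquad U\in\mathcal H.\tag{4.1}
$$
If $\chi$ is $\mathcal G_t$-measurable, then (4.1) shows that $R\chi$ vanishes on $(t,T]$.

Let $A_t=A$ for $t\ge\mathcal T$ and $A_t=\{0\}$ otherwise. Define
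$$
H_t(a,z)=f_a(t,X,a)\mathbf 1_{\{t\ge\mathcal T\}}+\lambda(t,X,a)z,\qquad h_t(z)=\min_{a\in A_t}H_t(a,z),
$$
and let $\hat a_t(z)$ be the minimizer. Then $h_t$ is $K$-Lipschitz. By uniqueness of the minimizer and compactness of $A$, the function $\hat a_t$ is continuous. Both $h$ and $\hat a$ are $\mathscr P(\mathbb F)\otimes\mathcal B(\mathbb R)$-measurable.

### Step 1: The best response

**Lemma 4.1.** *Let $\xi\in L^2$.*

1. *There is a unique $Z=Z^\xi\in\mathcal H$ such that*
$$
Z=R\Big(\xi+\int_0^Th_t(Z_t)\,dt\Big).\tag{4.2}
$$
2. *The control $\alpha^\xi_t=\hat a_t(Z^\xi_t)$ is the unique minimizer of $J_\xi$. It is also optimal given $\mathcal T=t^*$, for $\nu$-a.e. $t^*$.*
3. *If $\xi^n\to\xi$ in $L^2$, then $\alpha^{\xi^n}\to\alpha^\xi$ in $dt\otimes\mathbb P$-measure and $L_T^{\alpha^{\xi^n}}\to L_T^{\alpha^\xi}$ in $L^2$.*

*Proof.* (1) For $w>0$, use the equivalent norm $\|U\|_w^2=\mathbb E\int_0^Te^{wt}U_t^2\,dt$, and extend processes by zero to negative times. Let $U\in\mathcal H$ and $V=R\int_0^TU_u\,du$. On $(t,T]$ we have $V=R\int_t^TU_u\,du$. Hence, by the Cauchy–Schwarz inequality,
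$$
\mathbb E\int_t^TV_u^2\,du\le\mathbb E\Big(\int_t^TU_u\,du\Big)^2\le\frac2we^{-wt/2}\,\mathbb E\int_t^Te^{wu/2}U_u^2\,du .
$$
Multiplying by $we^{wt}$ and integrating over $t\in(-\infty,T]$ gives $\|V\|_w^2\le\frac4w\|U\|_w^2$. For $w=16K^2$, the right side of (4.2) is therefore a $\frac12$-contraction in $Z$. It is Lipschitz in $\xi$, so its fixed point $Z^\xi$ is Lipschitz in $\xi$ as well.

(2) Put $\chi=\xi+\int_0^Th_t(Z_t)\,dt$, so that $Z=R\chi$. For admissible $\alpha$ we have $L^\alpha_T=1+I\big(L^\alpha\lambda(\cdot,X,\alpha)\big)$. Thus (4.1) yields
$$
\mathbb E^\alpha[\chi]=\mathbb E[\chi]+\mathbb E^\alpha\int_0^T\lambda(t,X,\alpha_t)Z_t\,dt,
$$
and therefore
$$
J_\xi(\alpha)=\mathbb E[\chi]+\mathbb E^\alpha\int_0^T\big(H_t(\alpha_t,Z_t)-h_t(Z_t)\big)\,dt .
$$
The integrand is nonnegative and vanishes only where $\alpha_t=\hat a_t(Z_t)$. This proves the first claim.

For the second, apply (4.1) to $\psi(\mathcal T)U$. Here $\psi$ is any bounded Borel function, and $U$ runs through a countable dense set of integrands that do not depend on $\mathcal T$. It follows that for $\nu$-a.e. $t^*$, the section of $Z$ at $t^*$ solves (4.2) for the problem with $\mathcal T\equiv t^*$. The first claim then applies to that problem.

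(3) Since $Z^{\xi^n}\to Z^\xi$ in $\mathcal H$ and $\hat a_t$ is continuous, the controls converge in measure. By bounded convergence, $\lambda(\cdot,X,\alpha^{\xi^n})\to\lambda(\cdot,X,\alpha^\xi)$ in $\mathcal H$. So the densities converge in probability. They converge in $L^2$ because $\mathbb E[(L^\alpha_T)^4]\le e^{6K^2T}$ for every $\alpha$. ∎

### Step 2: Compactness

**Lemma 4.2.** *The set of all $\Xi(\theta,s)$, where $\theta$ is a Borel flow and $s\in[0,T]$, is relatively compact in $L^2$.*

*Proof.* The terms $g(X,s,\tau)$ form a compact set by (H3). For the other terms, consider the separable Banach space $E=L^1([0,T];C(\mathcal P(A)))$. By (H1),
$$
\Phi_b(t,q)=f_b(t,X,q)\mathbf 1_{\{\mathcal T\le t\}},\qquad \Phi_c(t,q)=f_c(t,X,q)\mathbf 1_{\{\mathcal T\le t<\tau\}}
$$
are square integrable random elements of $E$. The linear functionals $\ell_{\theta,s}(e)=\int_0^se(t,\theta_t)\,dt$ on $E$ have norm at most one, and
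$$
\Xi(\theta,s)=g(X,s,\tau)+\ell_{\theta,T}(\Phi_b)+\ell_{\theta,s}(\Phi_c).
$$
Let $\Phi$ be $\Phi_b$ or $\Phi_c$, and let $\varepsilon>0$. Choose a simple random element $\sum_{i=1}^ne_i\mathbf 1_{B_i}$ within $\varepsilon$ of $\Phi$ in $L^2(\mathbb P;E)$. If $\|\ell\|\le1$, then $\ell(\Phi)$ is within $\varepsilon$ of $\sum_i\ell(e_i)\mathbf 1_{B_i}$ in $L^2$. These sums form a bounded subset of a finite-dimensional space. Hence $\{\ell(\Phi):\|\ell\|\le1\}$ is totally bounded. ∎

### Step 3: The fixed point

We use Schauder's theorem in the following form [8, Corollary 11.2]: *a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact.*

For $\xi\in L^2$, set
$$
\theta^\xi_t=\mathbb P^{\alpha^\xi}\circ(\alpha^\xi_t)^{-1},\qquad\mu^\xi=\mathbb P^{\alpha^\xi}\circ X^{-1},\qquad\Psi(\xi)=\Xi\big(\theta^\xi,\bar\tau(\mu^\xi)\big).
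$$
Let $\xi^n\to\xi$. By Lemma 4.1(3) and (H4), $\bar\tau(\mu^{\xi^n})\to\bar\tau(\mu^\xi)$. Along a subsequence, $\alpha^{\xi^n}_t\to\alpha^\xi_t$ a.s. for a.e. $t$. As the densities converge in $L^2$, we get $\theta^{\xi^n}_t\to\theta^\xi_t$ for these $t$. Then (H1), (H3) and dominated convergence give $\Psi(\xi^n)\to\Psi(\xi)$ along the subsequence. This applies to every subsequence, so $\Psi:L^2\to L^2$ is continuous.

By Lemma 4.2 and Schauder's theorem, there is $\xi$ with $\Psi(\xi)=\xi$. For this $\xi$ we have $J^{\theta^\xi,\mu^\xi}=J_\xi$. By Lemma 4.1(2), $(\alpha^\xi,\theta^\xi,\mu^\xi)$ is an equilibrium.

### Step 4: The decomposition

For $s\in[0,T]$, let $\mathcal H_s$ consist of the processes in $\mathcal H$ of the form $z_t(\tau\wedge s\wedge t)$, with $z$ measurable for $\mathscr P(\mathbb F)\otimes\mathcal B([0,T])$. This subspace is closed: take the upper limit of the functions $z$ along an a.e. convergent subsequence.

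Call $U$ *elementary* if
$$
U=B\,\psi(\tau\wedge u)\,\mathbf 1_{(u,v]},
$$
with $B$ bounded and $\mathcal F_u$-measurable and $\psi$ bounded and Borel. Elementary processes span a dense subspace of $\mathcal H$ and lie in $\mathcal H_T$. Hence $\mathcal H_T=\mathcal H$.

**Lemma 4.3.** *If $\xi\in L^2$ is measurable for $\mathcal S=\mathcal F_T\vee\sigma(\tau\wedge s)$, then $Z^\xi\in\mathcal H_s$.*

*Proof.* For elementary $U$, let $U'=B\,\mathbb E[\psi(\tau\wedge u)\mid\tau\wedge s]\,\mathbf 1_{(u,v]}$. The conditional expectation is a function of $\tau\wedge s\wedge u$, whether $u\le s$ or $u>s$. Thus $U'\in\mathcal H_s$. Since $\tau$ is independent of $\mathcal F_T$,
$$
U'_t=\mathbb E[U_t\mid\mathcal S],\qquad I(U')=\mathbb E[I(U)\mid\mathcal S].
$$
The first identity shows that $U'$ is the orthogonal projection of $U$ onto $\mathcal H_s$. The second shows that $\langle R\chi,U\rangle_{\mathcal H}=\langle R\chi,U'\rangle_{\mathcal H}$ for every $\mathcal S$-measurable $\chi\in L^2$. By density, $R\chi\in\mathcal H_s$ for such $\chi$.

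If $Z\in\mathcal H_s$, then $\xi+\int_0^Th_t(Z_t)\,dt$ is $\mathcal S$-measurable. So the contraction in (4.2) preserves $\mathcal H_s$, and its fixed point lies there. ∎

Let $\xi$ be the fixed point from Step 3, and let $s=\bar\tau(\mu^\xi)$. Under the last condition of Theorem 3.1, $\xi=\Xi(\theta^\xi,s)$ is $\mathcal S$-measurable. Hence $Z^\xi_t=z_t(\tau^*\wedge t)$, and (2.1) holds with
$$
\hat\alpha^+_t=\hat a_t(z_t(t)),\qquad\hat\alpha^-_t(r)=\hat a_t(z_t(r)).
$$
Without that condition, the identity $\mathcal H=\mathcal H_T$ gives the same formulas with $\tau$ in place of $\tau^*$. Theorem 3.1 is proved. ∎

## 5. Revisiting the Bubble Model: Proof of Theorem 2.2

The model is the case
$$
\lambda=a/\sigma,\qquad f_a=\kappa a^2+\phi x_t^2,\qquad f_b=-x_t\langle\rho,q\rangle,\qquad f_c=-x_tb_t,
$$
$$
g(x,s,r)=cx_T^2+\beta_{r\wedge s}\gamma_{r\wedge s}x_{r\wedge s}.
$$
In particular, $g$ depends on $r$ only through $r\wedge s$.

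### 5.1. Continuous Price Impact

Suppose that $\rho$ is continuous. Condition (H1) follows from (M1), (M2) and $F\ge F(0)>0$. Condition (H2) holds by strict convexity. After entry, $\hat a_t(z)=\Pi_A(-z/(2\kappa\sigma))$, where $\Pi_A$ is the projection onto $A$.

The path $X$ is right-continuous and can jump only at $\mathcal T$. By (M3), $\mathbb P(\mathcal T=s)=0$ for every $s>0$. So $g(X,\cdot,\tau)$ is a.s. continuous at each given $s$, and (H3) follows by dominated convergence.

For (H4), let $\mu=\mathbb P^\alpha\circ X^{-1}$ and $m_t=\inf_{u\le t}\bar\mu_u$. The function $m-\zeta$ is strictly decreasing, so
$$
\bar\tau(\mu)=\int_0^T\mathbf 1_{\{m_t>\zeta_t\}}\,dt .
$$
Since $\bar\mu_t=\mathbb E[L^\alpha_TX_t]/F(t)$, convergence of the densities in $L^2$ implies uniform convergence of $\bar\mu$, and hence of $m$. The equality $m_t=\zeta_t$ holds for at most one $t$, so the integrals converge.

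Theorem 3.1 now proves Theorem 2.2 for continuous $\rho$.

### 5.2. Borel Price Impact

Continuity of $\rho$ was used only in Steps 2 and 3. To remove it, we use a bound on the law of the best response.

Let $\mathcal C$ be the convex set of random variables
$$
\xi=cX_T^2+\int_{[0,T]}X_t\,\Lambda_\tau(dt),\tag{5.1}
$$
where $(\Lambda_r)_{r\ge0}$ is a Borel family of signed measures whose total variation is bounded in $r$. Every population cost $\Xi(\theta,s)$ of the model lies in $\mathcal C$. Let $\mathfrak m$ be Lebesgue measure on $A$ plus unit masses at $0$ and at the endpoints of $A$.

**Proposition 5.1.** *There is a constant $C$ such that, for every $\xi$ in the $L^2$-closure $\overline{\mathcal C}$ and every Borel $\psi\ge0$,*
$$
\mathbb E\int_0^T\psi(\alpha^\xi_t)\,dt\le C\int_A\psi\,d\mathfrak m .
$$

The proof is in Appendix A.1. Write $\Xi_\rho$ and $\Psi_\rho$ to show the dependence on $\rho$, and note that $\alpha^\xi$ does not depend on $\rho$. For bounded Borel $\rho$ and $\rho'$,
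$$
\Psi_\rho(\xi)-\Psi_{\rho'}(\xi)=-\int_0^T\frac{X_t}{F(t)}\,\mathbb E\big[L_T^{\alpha^\xi}(\rho-\rho')(\alpha^\xi_t)\big]\,dt .
$$
By the Cauchy–Schwarz inequality and Proposition 5.1, the $L^2$ norm of this difference is at most $C'\|\rho-\rho'\|_{L^2(\mathfrak m)}$, uniformly over $\xi\in\overline{\mathcal C}$. Continuous functions are dense in $L^2(\mathfrak m)$. Hence $\Psi_\rho:\overline{\mathcal C}\to\mathcal C$ is a uniform limit of continuous maps, and is continuous.

For compactness, we may assume that $\rho$ is not constant. Let $\rho_0$ be an affine bijection from $A$ onto $[\inf\rho,\sup\rho]$. Given $\theta$, set $a_t=\rho_0^{-1}(\int\rho\,d\theta_t)$. Then $\Xi_\rho(\theta,s)=\Xi_{\rho_0}((\delta_{a_t})_t,s)$. By Lemma 4.2 applied to $\rho_0$, the image of $\Psi_\rho$ is relatively compact.

Schauder's theorem on $\overline{\mathcal C}$ gives a fixed point, and hence an equilibrium. Step 4 applies unchanged. This completes the proof of Theorem 2.2. ∎

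## 6. Concluding Remarks

The proof depends on the separated structure of the game: the population enters neither the drift nor the part of the running cost that contains the control. The results of [3, 7, 10] allow the law of the state to enter these terms, and we do not recover them. Within this structure, neither random entry nor the exogenous burst requires a separate existence theory. Both are absorbed into the filtration that defines the operator $R$. We make no claim about uniqueness of equilibria or about price-dependent entry.

## Appendix A

### A.1. Proof of Proposition 5.1

It suffices to treat $\xi\in\mathcal C$. Indeed, by Lemma 4.1(3) the bound passes to $\overline{\mathcal C}$ for continuous $\psi$, and it then holds for Borel $\psi$ by regularity of measures. So fix $\xi$ as in (5.1). We show that $\alpha^\xi$ is a feedback control whose slope in the inventory is bounded away from zero while the constraint is inactive.

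*Construction of the feedback.* Put $M=(c+\phi T)/\kappa$. Let $\mathcal U$ be the set of Borel functions $\varphi:[0,T]\times\mathbb R\times[0,T]\to A$ such that $\varphi(t,x,r)$ is nonincreasing and $M$-Lipschitz in $x$. For $\varphi\in\mathcal U$, $r\ge0$ and $(t,x)$, solve
$$
x_u=x+\int_t^u\varphi(v,x_v,r\wedge v)\,dv+\sigma(W_u-W_t),\qquad t\le u\le T,
$$
pathwise, and define
$$
\tilde p(t,x,r)=\mathbb E\Big[2cx_T+2\phi\int_t^Tx_u\,du\Big]+\Lambda_r([t,T]).
$$
Let $p(t,x,r)=\tilde p(t,x,r)$ if $r<t$ or if $\mathbb P(\tau\ge t)=0$. Otherwise let $p(t,x,r)=\mathbb E[\tilde p(t,x,\tau)\mid\tau\ge t]$. Thus
$$
p(t,x,\tau\wedge t)=\mathbb E[\tilde p(t,x,\tau)\mid\tau\wedge t].
$$

Consider two solutions started from $x>y$. Because $\varphi\in\mathcal U$, their difference stays between $e^{-MT}(x-y)$ and $x-y$. Therefore
$$
2ce^{-MT}\le\frac{p(t,x,r)-p(t,y,r)}{x-y}\le2\kappa M.\tag{A.1}
$$
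In particular, $\Gamma\varphi:=\Pi_A(-p/(2\kappa))$ belongs to $\mathcal U$.

Suppose that $|\varphi-\varphi'|\le De^{-wv}$ at each time $v$. By Grönwall's inequality, the corresponding solutions started at $(t,x)$ differ by at most $e^{MT}De^{-wt}/w$. Hence $|\Gamma\varphi-\Gamma\varphi'|\le Me^{MT}De^{-wt}/w$ at time $t$. For $w>Me^{MT}$, the map $\Gamma$ is thus a contraction for the complete metric $\sup e^{wt}|\varphi-\varphi'|$. Let $\varphi$ be its fixed point, and set
$$
\alpha_t=\varphi(t,X_t,\tau\wedge t)\mathbf 1_{\{t\ge\mathcal T\}}.
$$

*Optimality.* Let $\alpha'$ be admissible. By Girsanov's theorem, $W'=W-\sigma^{-1}\int_0^\cdot\alpha'_t\,dt$ is a $\mathbb P^{\alpha'}$-Brownian motion for the filtration $(\mathcal F_t\vee\sigma(\tau))_t$, and $(\iota,\mathcal T,\tau)$ keeps its law. Let $\check X$ and $\check\alpha$ vanish before $\mathcal T$ and afterwards solve
$$
\check X_t=\iota+\int_{\mathcal T}^t\check\alpha_u\,du+\sigma(W'_t-W'_{\mathcal T}),\qquad\check\alpha_t=\varphi(t,\check X_t,\tau\wedge t).
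$$
The law of $(\check X,\check\alpha,\tau)$ under $\mathbb P^{\alpha'}$ does not depend on $\alpha'$. For $\alpha'=\alpha$ we have $(\check X,\check\alpha)=(X,\alpha)$. So the expected cost of $(\check X,\check\alpha)$ is always $J_\xi(\alpha)$.

Since $X-\check X=\int_0^\cdot(\alpha'_t-\check\alpha_t)\,dt$, convexity and Fubini's theorem give
$$
J_\xi(\alpha')-J_\xi(\alpha)\ge\mathbb E^{\alpha'}\!\int_{\mathcal T}^T(\alpha'_t-\check\alpha_t)\Big(2\kappa\check\alpha_t+2c\check X_T+2\phi\int_t^T\check X_u\,du+\Lambda_\tau([t,T])\Big)dt .
$$
Conditioning on $\mathcal F_t\vee\sigma(\tau)$ replaces the last three terms by $\tilde p(t,\check X_t,\tau)$. On this $\sigma$-field the density of $\mathbb P^{\alpha'}$ is $L^{\alpha'}_t$, which is $\mathcal G_t$-measurable. So the conditional law of $\tau$ given $\mathcal G_t$ is the same as under $\mathbb P$. Unless $t$ is one of the countably many atoms of $\tau$, this is its conditional law given $\tau\wedge t$. Conditioning further on $\mathcal G_t$ therefore turns the integrand into
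$$
(\alpha'_t-\check\alpha_t)\big(2\kappa\check\alpha_t+p(t,\check X_t,\tau\wedge t)\big).
$$
This is nonnegative because $\varphi=\Pi_A(-p/(2\kappa))$. Hence $\alpha$ is optimal, and $\alpha=\alpha^\xi$ by Lemma 4.1(2).

*The bound.* Let $B$ be a Borel subset of the interior of $A$. By (A.1), the set $\{x:\varphi(t,x,r)\in B\}$ has Lebesgue measure at most $(\kappa/c)e^{MT}|B|$. Under $\mathbb P$, given $(\iota,\mathcal T,\tau)$ and for $t>\mathcal T$, the variable $X_t$ has a density bounded by $(2\pi\sigma^2(t-\mathcal T))^{-1/2}$. This bound is integrable in $t$, so
$$
\mathbb E\int_{\mathcal T}^T\mathbf 1_B(\alpha_t)\,dt\le C|B|,
$$
with $C$ independent of $\Lambda$. The time spent before entry or at an endpoint of $A$ is at most $T$, and is covered by the atoms of $\mathfrak m$. ∎

### A.2. The Condition on the Terminal Cost Cannot Be Dropped

Take $\mathcal T=\iota=0$, $X=W$, $A=[-1,1]$, $\lambda=a$, $f_a=a^2/2$ and $f_b=f_c=0$. Let $\bar\tau\equiv T/2$, let $\tau$ be exponential, and let $g=x_T\mathbf 1_{\{\tau\le T\}}$. In the notation of Remark 3.3, $g^0=0$ and $g^1=x_T$. All hypotheses of [17, Theorems 3.2 and 5.3] hold.

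Here $\xi=W_T\mathbf 1_{\{\tau\le T\}}$, and $R\xi=\pi$ with $\pi_t=\mathbb P(\tau\le T\mid\mathcal G_t)$. The variable $\int_0^Th_t(\pi_t)\,dt$ is a function of $\tau$, so $R$ maps it to zero. Thus $Z^\xi=\pi$, and the only optimal control is $-\pi$.

For $t>T/2$, this control equals $-1$ on $\{T/2<\tau\le t\}$ and exceeds $-1$ on $\{\tau>t\}$. On both events $\tau^*=T/2$. So (2.1) would make the control equal to $\hat\alpha^-_t(T/2)$ on both, and this variable is independent of $\tau$. This is a contradiction.

### A.3. The Brownian BSDEs

Theorem 6.1 of [17] also expresses the equilibrium of the bubble model through two Brownian BSDEs. They follow from (4.2). Assume, as there, that $S_t=\mathbb P(\tau>t)=\exp(-\int_0^tk_u\,du)$ with $k$ bounded. The intensity is deterministic because $\tau$ is independent of $\mathbb F$.

With $s$ and $z$ as in Step 4, put $Z^0_t=z_t(s\wedge t)$, $Z^1_t(r)=z_t(s\wedge r)$ and $G(r)=g(X,s,r)$. Define
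$$
h^1_t=h_t-X_t\langle\rho,\theta_t\rangle,\qquad h^0_t=h^1_t-X_tb_t\mathbf 1_{\{t<s\}}.
$$
Then $Z^\xi=R(\chi(\tau))$, where
$$
\chi(r)=G(r)+\int_0^{r\wedge T}h^0_u(Z^0_u)\,du+\int_{r\wedge T}^Th^1_u(Z^1_u(r))\,du .
$$

Brownian martingale representation in the filtration $(\mathcal F_t\vee\sigma(\tau))_t$ gives jointly measurable $\mathbb F$-martingales $N_t(r)=N_0(r)+\int_0^tv_u(r)\,dW_u$ with $N_T(r)=\chi(r)$. Here and below, statements about $r$ hold a.e. for the law of $\tau$. By (4.1), $Z^\xi_t=\mathbb E[v_t(\tau)\mid\mathcal G_t]$. That is, $Z^1_t(r)=v_t(r)$ for $t>r$, and
$$
Z^0_t=S_t^{-1}\int_{(t,\infty)}v_t(r)\,\mathbb P(\tau\in dr).
$$
Let $n_t=S_t^{-1}\int_{(t,\infty)}N_t(r)\,\mathbb P(\tau\in dr)$. The stochastic Fubini theorem gives $d(S_tn_t)=S_tZ^0_t\,dW_t-k_tS_tN_t(t)\,dt$. Hence $dn_t=Z^0_t\,dW_t-k_t(N_t(t)-n_t)\,dt$. Set
$$
Y^0_t=n_t-\int_0^th^0_u(Z^0_u)\,du,\qquad Y^1_t(r)=N_t(r)-\int_0^rh^0_u(Z^0_u)\,du-\int_r^th^1_u(Z^1_u(r))\,du .
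$$
These processes satisfy
$$
\begin{aligned}
Y^1_t(r)&=G(r)+\int_t^Th^1_u(Z^1_u(r))\,du-\int_t^TZ^1_u(r)\,dW_u,&&r\le t\le T,\\
Y^0_t&=G(T)+\int_t^T\Big(h^0_u(Z^0_u)+k_u\big(Y^1_u(u)-Y^0_u\big)\Big)du-\int_t^TZ^0_u\,dW_u,&&0\le t\le T .
\end{aligned}
$$
On $[\mathcal T,T]$ this is the system of [17]. After entry, the control equals $\Pi_A(-Z^0_t/(2\kappa\sigma))$ for $t\le\tau^*$ and $\Pi_A(-Z^1_t(\tau^*)/(2\kappa\sigma))$ for $t>\tau^*$.

## References

[1] D. Abreu and M. K. Brunnermeier. Bubbles and crashes. *Econometrica* 71 (2003), 173–204.

[2] R. Carmona and F. Delarue. Probabilistic analysis of mean-field games. *SIAM J. Control Optim.* 51 (2013), 2705–2734.

[3] R. Carmona and D. Lacker. A probabilistic weak formulation of mean field games and applications. *Ann. Appl. Probab.* 25 (2015), 1189–1231. arXiv:1307.1152.

[4] P. Cheridito and K. Nam. BSE's, BSDE's and fixed-point problems. *Ann. Probab.* 45 (2017), 3795–3828.

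[5] J. Diestel and J. J. Uhl. *Vector Measures.* American Mathematical Society, 1977.

[6] N. El Karoui and S.-J. Huang. A general result of existence and uniqueness of backward stochastic differential equations. In *Backward Stochastic Differential Equations*, Pitman Res. Notes Math. Ser. 364, 1997.

[7] N. Fontana. Optimal control and mean field games in weak formulation for stochastic Volterra equations. arXiv:2612.22430, 2026.

[8] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, second edition, 1983.

[9] S. Hamadène and J.-P. Lepeltier. Backward equations, stochastic control and zero-sum stochastic differential games. *Stochastics Stochastics Rep.* 54 (1995), 221–231.

[10] U. Horst and T. Sato. Mean-field games with unbounded controls: a weak formulation approach to global solutions. arXiv:2603.05624, 2026.

[11] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. *IEEE Trans. Automat. Control* 52 (2007), 1560–1571.

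[12] T. Jeulin. *Semi-martingales et grossissement d'une filtration.* Lecture Notes in Math. 833, Springer, 1980.

[13] I. Kharroubi and T. Lim. Progressive enlargement of filtrations and backward stochastic differential equations with jumps. *J. Theoret. Probab.* 27 (2014), 683–724.

[14] G. Liang, T. Lyons and Z. Qian. Backward stochastic dynamics on a filtered probability space. *Ann. Probab.* 39 (2011), 1422–1448.

[15] Q. Lü and X. Zhang. Well-posedness of backward stochastic differential equations with general filtration. arXiv:1010.0026.

[16] D. Possamaï and L. Tangpi. Non-asymptotic convergence rates for mean-field games: weak formulation and McKean–Vlasov BSDEs. arXiv:2105.00484.

[17] L. Tangpi and S. Wang. Optimal bubble riding: a mean field game with varying entry times. *Finance Stoch.* 29 (2025), 343–398. arXiv:2209.04001.

[18] L. Tangpi and S. Wang. Optimal bubble riding with price-dependent entry: a mean field game of controls with common noise. arXiv:2307.11340.
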